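# Spline Smoothing and the Problem of Extending the Gauss–Markov Theorem to Convex Classes of Model Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression model is exact, one fitted function supplies the best estimate of every linear functional. We determine when this property survives model error. Let the true function lie in a known convex class, bounded modulo the regression functions, and let the noise be Gaussian with known covariance. We prove that a single fit, linear or not, can be minimax within a fixed factor for all linear functionals, under all designs and covariances, if and only if the symmetrized class is equivalent to a reproducing kernel Hilbert space ball. A generalized smoothing spline is then such a fit. The best factor in root mean square error, relative to affine minimax estimates, lies between $(d/37)^{1/3}$ and $2d$, where $d$ measures the distance from a Hilbert ball. For equally spaced data, independent errors and a bound on the $L_p$ norm of the $m$th derivative, the factor is 1 when $p=2$. For every other $p\in[1,\infty]$ it grows like a power of $n$, whose exponent we find. We also characterize generalized splines, among continuous rules which reproduce exactly the regression functions, by equivariance, admissibility and the leaving-out-one property, on designs with replication allowed.

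## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\ldots,n,\qquad \varepsilon\sim N(0,\Sigma),\tag{1.1}$$

where the $t_i$ belong to an arbitrary set $\mathcal T$ and $\Sigma$ is known and positive definite. Linearly independent regression functions $\phi_1,\ldots,\phi_m$ are given. A *design* is a list $t_1,\ldots,t_n$ for which the matrix $T=(\phi_j(t_i))$ has rank $m$. An *experiment* is a design together with $\Sigma$. We write $\mathbf g=(g(t_1),\ldots,g(t_n))'$.

Wahba [22] showed that the generalized smoothing spline is the posterior mean under a prior which is flat on the regression coefficients and Gaussian on the model error. She concluded that it is a natural extension of Gauss–Markov regression, and asked in passing whether it is *the* natural one. Her construction takes for granted that model error is measured by a Hilbert norm. One could instead bound a derivative, a total variation or a sum of absolute coefficients, and one could use nonlinear estimates. In this note we give her question two precise forms and answer both.

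The first form concerns the property that distinguishes Gauss–Markov regression: one need not know what is to be estimated before fitting the curve. By a *functional* we mean a finite sum $Lg=\sum a_jg(s_j)$, with arbitrary $s_j\in\mathcal T$. A *contrast* is a functional which annihilates the $\phi_j$. A *class* is a nonempty convex set $\mathcal G$ of functions such that $\mathcal G+\operatorname{span}\{\phi_j\}=\mathcal G$ and

$$b(L)=\tfrac12\sup_{f,g\in\mathcal G}L(f-g)<\infty\quad\text{for every contrast }L.$$

Put $L_cg=c'\mathbf g$. The smallest maximum mean square error over $\mathcal G$ of an affine estimate of $Lg$ is

$$v(L)^2=\min\{c'\Sigma c+b(L-L_c)^2:\ L-L_c\text{ is a contrast}\}.\tag{1.2}$$

No estimate of any kind has maximum mean square error below $v(L)^2/1.25$ [8,10]. The theory for one functional at a time is thus essentially complete; see also [20]. However, the optimal $c$ usually depends nonlinearly on $L$, and the resulting estimates do not come from any one curve.

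A *fit* is any family of measurable estimates $\hat g(t)$, $t\in\mathcal T$. It need not be linear in $y$ or belong to $\mathcal G$. For a given experiment, let $\Gamma$ be the infimum of the numbers $C\ge1$ for which some fit satisfies

$$\sup_{g\in\mathcal G}E(L\hat g-Lg)^2\le C^2v(L)^2\quad\text{for all }L.\tag{1.3}$$

Let $\Gamma(\mathcal G)$ be the supremum of $\Gamma$ over all experiments. Our main result, Theorem 2, is that $\Gamma(\mathcal G)$ is finite exactly when $b$ is equivalent to a Hilbert seminorm. Consequently, if any method attains (1.3) with a constant independent of the experiment, so does spline smoothing. Theorem 1 gives the growth of $\Gamma$ for the usual smoothness classes with independent errors.

That splines attain (1.3) with $C=1$ on Hilbert balls is due to Speckman [21] and Li [13]. For *linear* methods and exact data, converses are related to the complemented subspace theorem [15]; see also [12]. Those arguments cannot cover nonlinear fits, since with exact data any interpolant in $\mathcal G$ is within a factor 2 of optimal for every functional, whatever the class. The obstruction found here is caused by the noise. The closest statistical work is that of Bickel and Ritov [1], who ask when an estimate with the optimal global rate can be substituted into functionals estimable at rate $n^{-1/2}$. We impose no global rate, compare each functional with its own minimax risk, and treat all classes as defined above.

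The second form of the question involves no class. Theorem 3 says, under conditions stated there, that an admissible rule which is unchanged by an observation lying on its own fitted curve must be a spline. Linearity is a conclusion here, whereas it is a hypothesis in the characterization of conjugate priors in [7]. Other axioms for least squares are given in [5]. Related rigidity questions, about representing posterior means at different noise levels by one penalty, are studied in [14,16].

## 2. Polynomial splines and model errors measured in $L_p$

Let $\mathcal T=[0,1]$, $t_i=i/n$ and $\Sigma=I$, and let the $\phi_j$ span the polynomials of degree less than $m$, where $m\ge1$. For $1\le p\le\infty$ take

$$\mathcal G=\{g:\ g^{(m-1)}\text{ is absolutely continuous},\ J(g)\le1\},\qquad J(g)=\|g^{(m)}\|_{L_p}.$$

Write $\Gamma_n$ for $\Gamma$. The symbols $\lesssim$ and $\asymp$ allow constants depending only on $m$ and $p$.

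**Theorem 1.** *For all sufficiently large $n$ the following hold.*

*(i) If $p=2$, then $\Gamma_n=1$, and this is attained by the polynomial smoothing spline of degree $2m-1$ which minimizes $\sum(y_i-g(t_i))^2+J(g)^2$.*

*(ii) If $2<p\le\infty$, then*

$$\Gamma_n^2\asymp n^{\gamma},\qquad \gamma=\frac{p-2}{4mp+p-2},$$

*with $\gamma=1/(4m+1)$ for $p=\infty$.*

*(iii) If $1\le p<2$, then*

$$n^\gamma\lesssim\Gamma_n^2\lesssim n^\gamma(\log n)^{1-p/2},\qquad \gamma=\frac{2-p}{2m(p+2)+p-2}.$$

Part (i) is the known case, and is contained in Theorem 2(i). Parts (ii) and (iii) are proved in Section 5.

For example, take $m=1$ and bound either the Lipschitz constant or the total variation. Then every fit has, for some functional, a maximum mean square error at least of order $n^{1/5}$ times the minimax value. If the integral of $g'^2$ is bounded instead, the ratio for the spline never exceeds 1.25.

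## 3. Generalized splines and the classes which admit a Gauss–Markov theorem

Let $Q$ be a nonnegative definite kernel on $\mathcal T$, with reproducing kernel Hilbert space $H_Q$. For $Lg=\sum a_jg(s_j)$ put $Q[L]=\sum a_ia_jQ(s_i,s_j)$. Only the values of $Q[L]$ on contrasts will matter.

Every nonnegative quadratic form $q$ on the contrasts arises in this way. Indeed, let $\Pi$ be interpolation from $\operatorname{span}\{\phi_j\}$ at $m$ points forming a design, and set $Q[L]=q(L-L\Pi)$. We always take $Q$ in this form. The members of $H_Q$ then vanish at these $m$ points, so the sum $H=\operatorname{span}\{\phi_j\}\oplus H_Q$ is direct. Let $P_Q$ be the projection onto the second summand. The class

$$\mathcal G_Q=\{g\in H:\|P_Qg\|\le1\}$$

has $b(L)^2=Q[L]$.

The generalized spline $g_Q$ is the unique minimizer in $H$ of

$$(y-\mathbf g)'\Sigma^{-1}(y-\mathbf g)+\|P_Qg\|^2.\tag{3.1}$$

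The smoothing parameter has been absorbed into $Q$. By [11,22], $g_Q$ is the posterior mean under the partially improper prior with covariance $Q$, and is also the best linear unbiased predictor. That is, $Lg_Q=c'y$, where $c$ minimizes

$$c'\Sigma c+Q[L-L_c]\tag{3.2}$$

subject to $L-L_c$ being a contrast.

For any class, let $d(\mathcal G)\in[1,\infty]$ be the infimum of the numbers $d\ge1$ for which some $Q$ satisfies

$$b(L)^2\le Q[L]\le d^2b(L)^2\quad\text{for all contrasts }L.\tag{3.3}$$

If $\mathcal G$ is symmetric about zero and closed in the topology of pointwise convergence, (3.3) says that $\mathcal G\subset\mathcal G_Q\subset d\mathcal G$. In general it says this of the closure of $\frac12(\mathcal G-\mathcal G)$.

**Theorem 2.** *Let $\mathcal G$ be a class.*

*(i) Suppose (3.3) holds, and fix $g_0\in\mathcal G$. In every experiment, $g_0$ plus the spline fitted to $y-\mathbf g_0$ satisfies (1.3) with $C=2d$. If $\mathcal G$ is symmetric about zero, $g_Q$ satisfies (1.3) with $C=d$.*

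*(ii) Suppose $C\ge1$, and that in every experiment some fit satisfies (1.3). Then (3.3) holds for some $Q$ with $d=37C^3$. Hence*

$$\big(d(\mathcal G)/37\big)^{1/3}\le\Gamma(\mathcal G)\le2\,d(\mathcal G).$$

*(iii) Let $\mathcal G=\mathcal G_Q$ and fix an experiment. Let $\mathcal L$ be any $N$-dimensional space of functionals such that $v(L)>0$ for its nonzero members. Then every fit satisfies*

$$\sup_{0\ne L\in\mathcal L}\ \sup_{g\in\mathcal G}\frac{E(L\hat g-Lg)^2}{v(L)^2}\ge1-\frac{2\pi}{\sqrt N},$$

*while for the spline the left side is 1.*

Part (i) is essentially the result of [13,21]. The proof of (ii) rests on a lemma which constructs an ellipsoid from an arbitrary estimate. Its change of measure step is that of Chapman and Robbins [3]; compare also [6].

**Lemma.** *Let $k$ be a positive integer, and let $K\subset\mathbb R^n$ be a convex set with $0\in K$ and $|x|\le k$ on $K$. On $V=\operatorname{span}K$ put*

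$$h(u)=\tfrac12\sup_{x,\tilde x\in K}u'(x-\tilde x).$$

*Suppose that a $V$-valued estimate $\hat x$, based on $x+z$ with $z\sim N(0,I)$, satisfies*

$$E_x\{u'(\hat x-x)\}^2\le C^2\min\{|u|^2,h(u)^2\},\qquad x\in K,\ u\in V.\tag{3.4}$$

*Then, with $\kappa=k\sqrt{\sinh1}$, there is a nonnegative definite $W$ on $V$ such that for all $u\in V$*

$$u'Wu\le C^2h(u)^2,\qquad h(u)\le\kappa\sqrt{u'Wu}+C\sqrt k\,|u|.\tag{3.5}$$

Proof: The nonnegative definite $W$ satisfying the first inequality form a compact convex set $\mathcal W$. For $x,\tilde x\in K$ define

$$D(W;x,\tilde x)=\max_{u\in V,\ |u|\le1}\Big\{\tfrac12u'(x-\tilde x)-\kappa\sqrt{u'Wu}\Big\}.$$

This is continuous and convex in $W$. We need one $W\in\mathcal W$ with $D\le C\sqrt k$ for all pairs. By compactness it suffices to treat finitely many pairs. By the minimax theorem it then suffices, given a random pair $(X,\tilde X)$ with finitely many values in $K\times K$, to find $W\in\mathcal W$ with

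$$E\,D(W;X,\tilde X)\le C\sqrt k.\tag{3.6}$$

Draw $X_1,\ldots,X_k$ independently from the average of the laws of $X$ and $\tilde X$. Both

$$S=\frac1k\sum_{i<k}X_i\qquad\text{and}\qquad\bar X=S+\frac{X_k}k$$

lie in $K$. Let $\beta(x)=E_x\hat x-x$ be the bias. By (3.4), $|\beta(x)|\le C$ on $K$. Put

$$r(x)=E\,\beta(S+x/k),\qquad\bar r=E\,r(X_1).$$

The vector $r(X_i)-\bar r$ is the orthogonal projection of $\beta(\bar X)$ onto the centered functions of $X_i$. These $k$ spaces are mutually orthogonal, so Bessel's inequality gives $kE|r(X_1)-\bar r|^2\le C^2$. Therefore

$$E|r(X)-r(\tilde X)|^2\le2E|r(X)-\bar r|^2+2E|r(\tilde X)-\bar r|^2\le4C^2/k.\tag{3.7}$$

Take $z$ independent of $S$, and set

$$\Delta=\hat x(S+z)-S,\qquad W=E\Delta\Delta'.$$

Then $W\in\mathcal W$ by (3.4). For fixed $x\in K$ let

$$\ell_x=\exp\{x'z/k-|x|^2/(2k^2)\}$$

be the likelihood ratio for a shift of $z$ by $x/k$. Changing measure gives

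$$E\,\Delta\ell_x=x/k+r(x).$$

Also $E\,\ell_x\ell_{\tilde x}=\exp(x'\tilde x/k^2)\in[e^{-1},e]$, so that $E(\ell_x-\ell_{\tilde x})^2\le4\sinh1$. By the Cauchy–Schwarz inequality,

$$\frac{u'(x-\tilde x)}k\le2\sqrt{\sinh1}\,\sqrt{u'Wu}+|u|\,|r(x)-r(\tilde x)|.$$

Thus $D(W;x,\tilde x)\le\frac k2|r(x)-r(\tilde x)|$, and (3.6) follows from (3.7). ∎

Proof of Theorem 2: (i) Let $c$ minimize (3.2). The error of the stated estimate is $c'\varepsilon-(L-L_c)(g-g_0)$. Its mean square is at most

$$c'\Sigma c+4b(L-L_c)^2\le4\{c'\Sigma c+Q[L-L_c]\}\le4d^2v(L)^2,$$

where the last step compares $c$ with the minimizer in (1.2). In the symmetric case take $g_0=0$. Then $|(L-L_c)g|\le b(L-L_c)$, and the factor 4 is not needed.

(ii) Fix a design of distinct points and some $g_0\in\mathcal G$. As in [22], let $B$ be an $(n-m)\times n$ matrix of full rank with $BT=0$. The contrasts supported on the design are the functionals $g\mapsto u'B\mathbf g$. Put

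$$K=\{B(\mathbf g-\mathbf g_0):g\in\mathcal G\},\qquad V=\operatorname{span}K.$$

The value of $b$ at such a contrast is $h(u)$, defined as in the Lemma. It depends only on the projection of $u$ onto $V$, and it is a norm on $V$.

Let $d_0$ be the least $d\ge1$ for which a quadratic form $q$ on $V$ satisfies $h^2\le q\le d^2h^2$. It is finite and attained because $V$ is finite dimensional. We show that $d_0\le37C^3$. We may assume $V\ne\{0\}$.

Let $k=\lceil16C^2\rceil$. Multiplying $B$ on the left by a suitable invertible matrix, we can make the optimal form equal to $k^2|u|^2/4$. Then

$$h(u)\le\tfrac k2|u|\le d_0\,h(u),\qquad u\in V.\tag{3.8}$$

In particular $K$ has diameter at most $k$, and it contains 0.

Choose $\Sigma$ so that $(B\varepsilon,T'\varepsilon)$ is standard normal. For each $x\in K$ we can find, by adding a regression function, a $g\in\mathcal G$ with $B(\mathbf g-\mathbf g_0)=x$ and $T'(\mathbf g-\mathbf g_0)=0$. On these functions the data are equivalent to $(x,0)+z$ with $z\sim N(0,I)$.

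Take a fit satisfying (1.3) in this experiment, and let $\hat x$ be the projection of $B(\hat{\mathbf g}-\mathbf g_0)$ onto $V$. For $u\in V$ and $Lg=u'B\mathbf g$ we have $L\hat g-Lg=u'(\hat x-x)$. The choices $c=B'u$ and $c=0$ in (1.2) show that $v(L)\le\min\{|u|,h(u)\}$. So (3.4) holds.

With $W$ from the Lemma, define

$$q_1(u)=2\kappa^2u'Wu+2C^2k|u|^2.$$

By (3.5) and (3.8),

$$h^2\le q_1\le\Big(2\kappa^2C^2+\frac{8C^2d_0^2}k\Big)h^2\le\Big(2\kappa^2C^2+\frac{d_0^2}2\Big)h^2.$$

The minimality of $d_0$ now gives $d_0^2\le2\kappa^2C^2+d_0^2/2$. Since $k\le17C^2$,

$$d_0\le2\kappa C\le34\sqrt{\sinh1}\,C^3\le37C^3.$$

For each design of distinct points we therefore have a quadratic form, on the contrasts supported there, lying between $b^2$ and $(37C^3)^2b^2$. These designs are directed by inclusion, and at each fixed contrast the forms are bounded. By Tychonoff's theorem a subnet converges at every contrast. The limit is a quadratic form with the same bounds, and it supplies $Q$.

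(iii) Give $H$ the Hilbert inner product

$$(f,g)=\langle P_Qf,P_Qg\rangle+\mathbf f'\Sigma^{-1}\mathbf g.$$

The map $g\mapsto(P_Qg,\Sigma^{-1/2}\mathbf g)$ embeds $H$ isometrically in $H_Q\oplus\mathbb R^n$, and (1.2) is the least squared norm of an extension of $L$ to that space. Hence $v(L)$ is the norm of $L$ on $H$.

Choose a basis $L_j=(f_j,\cdot)$ of $\mathcal L$ such that the $f_j$ are orthonormal and $\mathbf f_i'\Sigma^{-1}\mathbf f_j=0$ for $i\ne j$. Put

$$\alpha_j=\mathbf f_j'\Sigma^{-1}\mathbf f_j,\qquad\mu_j=\frac{\alpha_j}{1-\alpha_j}\in[0,\infty],\qquad\mu=\max_j\mu_j.$$

The $P_Qf_j$ are orthogonal, with squared norms $1-\alpha_j$. We give two lower bounds for the supremum in (iii).

Suppose first that $\mu_j=\mu>0$, and restrict $g$ to multiples $xf_j$. Then $L_jg=x$, and the data amount to one $N(\sqrt{\alpha_j}\,x,1)$ observation whose mean ranges over $[-\sqrt\mu,\sqrt\mu]$. By the van Trees inequality [9], the minimax risk for such a mean is at least $(1+\pi^2/\mu)^{-1}$. Since $\alpha_j\le1$ and $v(L_j)=1$, the supremum is at least $1-\pi^2/\mu$.

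Suppose next that $\mu<\infty$. Let the $\xi_j$ be independent fair signs, and choose both the function and the functional at random:

$$g=\sum\xi_jw_jf_j,\qquad L=\sum\xi_jw_jL_j,\qquad w_j^2=\frac1{N(1-\alpha_j)}.$$

Then $\|P_Qg\|=1$. With $s_j^2=\mu_j/N$, we have $Lg=v(L)^2=1+\sum s_j^2$; call this number $\omega$. For any fit, $L\hat g=\sum\xi_jc_j$, where the $c_j$ depend only on $y$.

Given $y$, the signs are independent with means $a_j=\tanh\eta_j$, where $\eta_j=w_j\mathbf f_j'\Sigma^{-1}y$. By the Cauchy–Schwarz inequality,

$$E\{(L\hat g-Lg)^2\mid y\}=\Big(\omega-\sum a_jc_j\Big)^2+\sum(1-a_j^2)c_j^2\ge\frac{\omega^2}{1+\sum\sinh^2\eta_j}.$$

Given the signs, $\eta_j\sim N(\xi_js_j^2,s_j^2)$, so

$$E\sinh^2\eta_j=\tfrac14(e^{4s_j^2}-1)\le s_j^2e^{4\mu/N}.$$

Jensen's inequality gives $E(L\hat g-Lg)^2\ge\omega e^{-4\mu/N}$. The supremum is therefore at least $1-4\mu/N$.

Finally, $\min\{\pi^2/\mu,4\mu/N\}\le2\pi/\sqrt N$. The statement about the spline follows from (i) and (1.2). ∎

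We interpret (i) and (ii) as a converse to the Bayesian theorem of [22]. Posterior means are linear in $L$, so they constitute a fit. If $d(\mathcal G)=\infty$, no choice of priors, even one depending on the experiment, gives posterior means within a bounded factor of minimax for all functionals and experiments. If $d(\mathcal G)<\infty$, one partially improper Gaussian prior does.

For a single functional, nonlinear estimates can improve on linear minimax ones [19]. Part (iii) shows that on a Hilbert ball this gain cannot be had uniformly over a large space of functionals.

We remark that (ii) uses the freedom to choose $\Sigma$. Equivalently, the errors may be kept independent if the observations are allowed to be functionals, as in [11]. We do not claim (ii) for point observations with $\Sigma=I$ alone, nor that the exponent $1/3$ is best possible.

## 4. Generalized splines as admissible rules with the leaving-out-one property

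In this section $\Sigma=\sigma^2I$ with $\sigma$ fixed, the function $g$ is unrestricted, and designs may contain repeated points. A *rule* assigns a function $\hat g$ on $\mathcal T$ to every design and every $y$, without regard to the order of the pairs $(t_i,y_i)$. Call an estimate of $\mathbf g$ *equivariant* if adding $T\theta$ to $y$ adds $T\theta$ to the estimate.

**Theorem 3.** *A rule is the spline rule $g_Q$, for one kernel $Q$ not depending on the design, if and only if it has the following three properties.*

*(a) The fitted vector $\hat{\mathbf g}$ is continuous in $y$ and equivariant, and it equals $y$ exactly when $y$ is in the range of $T$.*

*(b) For any data and any $t\in\mathcal T$, adjoining the observation $(t,\hat g(t))$ does not change $\hat g$.*

*(c) For every design, $\hat{\mathbf g}$ is admissible among equivariant estimates under the loss $|\hat{\mathbf g}-\mathbf g|^2$.*

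Property (b) is the leaving-out-one lemma of [4]. It holds whenever $\hat g$ is the unique minimizer of $\sum\rho(y_i-g(t_i))+P(g)$, with $\rho$ smallest at zero and $P$ any fixed penalty, because the adjoined term is smallest at the old minimizer. The theorem thus identifies where admissibility and penalized fitting meet, for rules satisfying (a).

We use two classical results. By Brown's theorem [2], an admissible estimate of the mean of $N(\theta,I)$ under squared error equals $\nabla\log\int e^{y'\theta}\nu(d\theta)$ almost everywhere, for a nonzero positive measure $\nu$ whose transform is finite everywhere. By Marcinkiewicz's theorem [17], a polynomial cumulant generating function has degree at most two.

Proof: By rescaling, take $\sigma=1$. For a given design let $U$ be the space of possible vectors $\mathbf g$, let $U_0$ be the range of $T$, and let $U_1=U\ominus U_0$. Write $P_0,P_1$ for the projections onto $U_0,U_1$. An equivariant estimate has the form $P_0y+\delta(y-P_0y)$, and its risk is

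$$m+E|\delta-P_1\mathbf g|^2.\tag{4.1}$$

Let the rows of $B$ be an orthonormal basis of $U_0^\perp$, and put $Q_n=(Q(t_i,t_j))$. For the spline, [22, (3.3) and (4.7)] give

$$y-\mathbf g_Q=B'(I+BQ_nB')^{-1}By.\tag{4.2}$$

This proves (a), and (b) follows from (3.1). The corresponding $\delta$ is the unique Bayes estimate, with finite Bayes risk, for a proper Gaussian prior on $U_1$. This proves (c).

Conversely, assume (a)–(c). We first show that the rule is linear. By (4.1), $\delta$ is admissible. It is therefore almost everywhere a $U_1$-valued function of $P_1y$, since otherwise projecting onto $U_1$ and conditioning on $P_1y$ would improve it. Apply Brown's theorem on $U_1$, and take the product of the resulting measure with standard normal measure on $U_0$. By continuity, for every $y$,

$$\hat{\mathbf g}=\nabla\log\Lambda(y),\qquad\Lambda(y)=\int_Ue^{y'\theta}\nu(d\theta).\tag{4.3}$$

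The function $\Lambda$ is entire. So far $\nu$ may depend on the design in any way.

Fix $i$ and the $y_j$ with $j\ne i$. Let $f(s)$ be the fitted value at $t_i$ when $y_i=s$. Now adjoin a second observation at $t_i$. The new measure in (4.3) is carried by vectors with $\theta_i=\theta_{n+1}$, so the new fitted value has the form $f_+(y_i+y_{n+1})$. Both $f$ and $f_+$ are logarithmic derivatives of entire functions which are positive on the real line. They are thus meromorphic in the plane, and real and finite on the real line.

Property (b) says that $f_+(s+f(s))=f(s)$ for real $s$. With $w(s)=s+f(s)$, this reads

$$w(s)-f_+(w(s))=s.$$

By analytic continuation the identity holds throughout the plane, away from the poles of $w$. Hence $w$ is injective there. By Picard's theorem $w$ is rational, and being injective it has degree one. A real rational function of degree one without a real pole is affine. Thus $f$ is affine.

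We have shown that $\partial_i^3\log\Lambda=0$ everywhere, for every $i$. So $\log\Lambda$ is a polynomial. Marcinkiewicz's theorem, applied on each line through the origin, shows that its degree is at most two. Since $y=0$ is fitted exactly,

$$\hat{\mathbf g}=Ay,$$

where $A$ is symmetric and nonnegative definite, with range in $U$. An eigenvalue greater than 1 could be replaced by 1 with a decrease in risk. Hence $I-A$ is nonnegative definite, and by (a) its null space is $U_0$.

It remains to find a single $Q$. For $c\in U_0^\perp$ put

$$q(c)=\max_y\{2c'y-y'(I-A)y\}-|c|^2.\tag{4.4}$$

This is the nonnegative quadratic form with matrix $(I-A)^{-1}-I$ on $U_0^\perp$. It vanishes on $U^\perp$, so it depends only on the contrast $L_c$.

Adjoin any point $t$, and let $A_+$ be the new matrix. By (b), the vector $y_+=(y,\hat g(t))$ satisfies

$$(I-A_+)y_+=((I-A)y,\,0).\tag{4.5}$$

Thus $y_+$ minimizes the quadratic form of $I-A_+$ over its last coordinate, and the minimum is $y'(I-A)y$. It follows from (4.4) that adjoining a point leaves $q$ unchanged on the old contrasts. Any two designs have a common enlargement, so $q$ is a single quadratic form on all contrasts. Let $Q$ be its kernel.

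By (4.4), $\{B(I-A)B'\}^{-1}=I+BQ_nB'$. Comparison with (4.2) shows that the rule and the spline have the same fitted vector for every design. Finally, the last coordinate vector is not in the null space of $I-A_+$, because $T$ has rank $m$. So the last diagonal entry of $I-A_+$ is positive, and the last equation of (4.5) determines $\hat g(t)$. The spline satisfies the same equation, and hence $\hat g(t)=g_Q(t)$. ∎

## 5. Growth of $\Gamma_n$ for $p\ne2$

We now prove Theorem 1(ii) and (iii). Let $p^*$ be the exponent conjugate to $p$. For an integer $N$ put

$$\delta=\frac12-\frac1p,\qquad a=\sqrt n\,N^{-m-\delta}.$$

Choose $N$, and define $\beta$ and $\tau$, as follows:

$$\begin{array}{llll}
p>2:& N^{2m+\delta}\asymp n,&\beta=aN^\delta,&\tau=1/a,\\[2pt]
p<2:& N^{2m-(2-p)/(2+p)}\asymp n,\quad&\beta=a^{p/2},\quad&\tau=N^{-\delta}/a.
\end{array}$$

In both cases $N\to\infty$, $N/n\to0$, and substitution gives

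$$\beta\asymp\tau\asymp n^{\gamma/2}.\tag{5.1}$$

*Lower bound.* Let $\ell=\lfloor n/((m+1)N)\rfloor$, and fix a nonzero smooth $\psi$ supported in $(0,1)$. Translate the function

$$\sum_{i=0}^m(-1)^i\binom mi\psi(nt/\ell-i)$$

by multiples of $(m+1)\ell/n$ to obtain $f_1,\ldots,f_N$, supported in disjoint intervals $I_j\subset[0,1]$. Normalize them so that $|\mathbf f_j|=1$. Then $J(f_j)\asymp1/a$. Hence, for a constant $c_0>0$, the function $g=\sum x_jf_j$ belongs to $\mathcal G$ whenever $\|x\|_p\le c_0a$.

The functionals $L_jg=\mathbf f_j'\mathbf g$ are contrasts, because $m$th differences annihilate polynomials of degree less than $m$. Taylor's formula gives $|L_jg|\lesssim a\|g^{(m)}\|_{L_p(I_j)}$. By Hölder's inequality and (1.2),

$$v\Big(\sum u_jL_j\Big)\le|u|,\qquad v\Big(\sum u_jL_j\Big)\lesssim a\|u\|_{p^*}.$$

Suppose a fit satisfies (1.3), and put $\hat x_j=L_j\hat g$. The first inequality bounds the bias of $\hat x$. The second bounds its risk, on summing over coordinate vectors $u$ if $p>2$, or averaging over sign vectors $u$ if $p<2$. For $\|x\|_p\le c_0a$ we obtain

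$$|E_x\hat x-x|\le C,\qquad E_x|\hat x-x|^2\lesssim NC^2/\tau^2.\tag{5.2}$$

Let $x$ be uniform on the vectors with exactly $k$ nonzero coordinates, each equal to $\pm s$. For $p>2$ take $k=\lfloor N/2\rfloor$ and $s=c_0ak^{-1/p}$. For $p<2$ take $k=\lfloor(c_0a)^p\rfloor$ and $s=1$. For large $n$ we have $s\le1$, $1\le k\le N/2$, $\|x\|_p\le c_0a$ and $s\sqrt k\asymp\beta$. The bias bound gives

$$E\,x'\hat x\ge ks^2-Cs\sqrt k.\tag{5.3}$$

Delete a randomly chosen nonzero coordinate, writing $x=x^0+\xi se_j$. Given $x^0$, the index $j$ is uniform on the zero coordinates of $x^0$, of which there are at least $N/2$, and $\xi$ is a fair sign. With $z_j=\mathbf f_j'\varepsilon$, a change of measure gives

$$E(\xi\hat x_j\mid x^0,j)=E_{x^0}\{\hat x_je^{-s^2/2}\sinh(sz_j)\}\le\{E_{x^0}\hat x_j^2\cdot\sinh(s^2)\}^{1/2}.$$

Averaging over $j$ and using (5.2),

$$E\,x'\hat x=ks\,E\,\xi\hat x_j\lesssim ks^2C/\tau.$$

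Together with (5.3) this gives $1\lesssim C/\beta+C/\tau$. By (5.1), $C^2\gtrsim n^\gamma$.

*Upper bound.* Put $\|f\|_\circ=J(f)+|\mathbf f|$. Writing $L=L_c+(L-L_c)$ with the optimal $c$ in (1.2) shows that

$$|Lf|\le v(L)\|f\|_\circ.\tag{5.4}$$

Now let $I_1,\ldots,I_N$ partition $[0,1]$ into equal intervals, and let $I_j^*$ be the union of $I_j$ and its neighbors. Write $|c|_I$ for the Euclidean norm of the coordinates of $c$ with $t_i\in I$. Take a smooth partition of unity $\{\chi_j\}$, with $\chi_j=0$ off $I_j^*$ and $|\chi_j^{(r)}|\lesssim N^r$ for $r\le m$. For $c\in\mathbb R^n$ define

$$Mc=\sum_j\chi_j\pi_j,$$

where $\pi_j$ is the least squares polynomial of degree less than $m$ fitted to $c$ on $I_j$. Equivalence of norms on polynomials gives

$$\sup_{I_j}|(Mc)^{(r)}|\lesssim N^r\sqrt{N/n}\,|c|_{I_j^*},\qquad0\le r\le m.\tag{5.5}$$

Summing over $j$, with $r=0$ and $r=m$, we find $\|Mc\|_\circ\lesssim\tau|c|$. Hence by (5.4)

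$$E(LM\varepsilon)^2=\sup_{|c|=1}(LMc)^2\lesssim\tau^2v(L)^2.\tag{5.6}$$

For a function $f$ and an interval $I$ put

$$w(I)=\sqrt n\,|I|^{m+\delta}\|f^{(m)}\|_{L_p(I)},\qquad w_j=w(I_j^*).$$

Then $\|(w_j)\|_p\lesssim aJ(f)$. On $I$, the function $f$ differs from a Taylor polynomial of degree less than $m$ by at most $w(I)/\sqrt{n|I|}$. Since $M$ reproduces such polynomials, (5.5) shows that the remainder $\rho=f-M\mathbf f$ satisfies

$$J(\rho)\lesssim J(f),\qquad|\boldsymbol\rho|_{I_j}\lesssim\min\{w_j,|\mathbf f|_{I_j^*}\}.\tag{5.7}$$

If $p>2$, take $\hat g=My$ and $f=-g$. Then $\hat g-g=\rho+M\varepsilon$. Hölder's inequality gives $(\sum w_j^2)^{1/2}\lesssim aN^\delta=\beta$, so $\|\rho\|_\circ\lesssim\beta$. Now (5.1), (5.4) and (5.6) complete the proof of (ii).

If $p<2$, we correct a preliminary estimate of the kind introduced by Nemirovski; see [18], where interpolation inequalities like (5.8) below also appear. Put

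$$\|c\|_\sharp=\max_{i\le j}\frac{|c_i+\cdots+c_j|}{\sqrt{j-i+1}}.$$

Choose $\tilde g\in\mathcal G$ to minimize $\|y-\tilde{\mathbf g}\|_\sharp$ to within 1. This can be done measurably, using a countable subset of $\mathcal G$ with dense value vectors. Take

$$\hat g=\tilde g+M(y-\tilde{\mathbf g}),\qquad f=\tilde g-g.$$

Again $\hat g-g=\rho+M\varepsilon$. Here $J(f)\le2$ and $\|\mathbf f\|_\sharp\le Z$, where $Z=2\|\varepsilon\|_\sharp+1$. A union bound gives $EZ^2\lesssim\log n$. We claim that for every interval $I$

$$|\mathbf f|_I^2\lesssim Z^2+Z^{2-p}w(I)^p.\tag{5.8}$$

Suppose first that $w(I)\le Z$, and let $I$ contain $q$ design points. The case $q\le1$ is immediate. Otherwise $q\le2n|I|$, so the Taylor remainder has Euclidean norm at most $\sqrt2Z$ on $I$. The values of the Taylor polynomial $\pi$ on $I$ therefore have $\|\cdot\|_\sharp$ at most $3Z$. As $\pi$ has fewer than $m$ sign changes,

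$$\sum_{t_i\in I}|\pi(t_i)|\le3mZ\sqrt q.$$

For polynomials of degree less than $m$ at $q$ equally spaced points, $\max|\pi(t_i)|\lesssim q^{-1}\sum|\pi(t_i)|$. This is trivial for bounded $q$, and follows from Markov's inequality for derivatives when $q$ is large. Hence $|\mathbf f|_I\lesssim Z$.

For general $I$, bisect repeatedly every interval on which $w>Z$. The sum of $w^p$ over the intervals at depth $r$ is at most $2^{-r(m+\delta)p}w(I)^p$, and $m+\delta\ge1/2$. The total number of bisections is thus $\lesssim(w(I)/Z)^p$. Each final interval contributes $\lesssim Z^2$, which proves (5.8).

In (5.7), use the first term of the minimum when $w_j\le Z$, and (5.8) when $w_j>Z$. This gives

$$|\boldsymbol\rho|^2\lesssim Z^{2-p}\sum_jw_j^p\lesssim Z^{2-p}\beta^2.$$

Therefore $E\|\rho\|_\circ^2\lesssim\beta^2(\log n)^{1-p/2}$, and (5.1), (5.4) and (5.6) complete the proof of (iii). ∎

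## References

[1] Bickel, P. J., and Ritov, Y., Nonparametric estimators which can be "plugged-in", Ann. Statist. 31, 1033–1053 (2003).

[2] Brown, L. D., Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42, 855–903 (1971).

[3] Chapman, D. G., and Robbins, H., Minimum variance estimation without regularity assumptions, Ann. Math. Statist. 22, 581–586 (1951).

[4] Craven, P., and Wahba, G., Smoothing noisy data with spline functions, Numer. Math. 31, 377–403 (1979).

[5] Csiszár, I., Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems, Ann. Statist. 19, 2032–2066 (1991).

[6] Derumigny, A., and Schmidt-Hieber, J., On lower bounds for the bias-variance trade-off, Ann. Statist. 51, 1510–1533 (2023).

[7] Diaconis, P., and Ylvisaker, D., Conjugate priors for exponential families, Ann. Statist. 7, 269–281 (1979).

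[8] Donoho, D. L., Statistical estimation and optimal recovery, Ann. Statist. 22, 238–270 (1994).

[9] Gill, R. D., and Levit, B. Y., Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1, 59–79 (1995).

[10] Ibragimov, I. A., and Khas'minskii, R. Z., On nonparametric estimation of the value of a linear functional in Gaussian white noise, Theory Probab. Appl. 29, 18–32 (1985).

[11] Kimeldorf, G., and Wahba, G., Some results on Tchebycheffian spline functions, J. Math. Anal. Appl. 33, 82–95 (1971).

[12] Kon, M. A., and Tempo, R., On linearity of spline algorithms, J. Complexity 5, 251–259 (1989).

[13] Li, K.-C., Minimaxity of the method of regularization on stochastic processes, Ann. Statist. 10, 937–942 (1982).

[14] Liang, W., Wen, C., and Lu, J., The prior-force family of implicit denoiser priors and its decisions in linear inverse problems, arXiv:2611.00183 (2026).

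[15] Lindenstrauss, J., and Tzafriri, L., On the complemented subspaces problem, Israel J. Math. 9, 263–269 (1971).

[16] Liu, K., Can one regularizer reproduce posterior means at two noise levels?, arXiv:2609.13926 (2026).

[17] Marcinkiewicz, J., Sur une propriété de la loi de Gauss, Math. Z. 44, 612–618 (1939).

[18] Nemirovski, A., Topics in non-parametric statistics, in Lectures on Probability Theory and Statistics, Lecture Notes in Math. 1738, Springer, 85–277 (2000).

[19] Sacks, J., and Strawderman, W., Improvements on linear minimax estimates, in Statistical Decision Theory and Related Topics III, Vol. 2, Academic Press, 287–304 (1982).

[20] Sacks, J., and Ylvisaker, D., Linear estimation for approximately linear models, Ann. Statist. 6, 1122–1137 (1978).

[21] Speckman, P., Minimax estimates of linear functionals in a Hilbert space, manuscript (1979).

[22] Wahba, G., Improper priors, spline smoothing and the problem of guarding against model errors in regression, Technical Report No. 508, Department of Statistics, University of Wisconsin (1978); J. Roy. Statist. Soc. B 40, 364–372 (1978). Equation numbers refer to the report.
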